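# Multi-agent Bandits with Minimum Reward Guarantees: Optimal Regret in Large Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number $n$ of agents affects regret in multi-agent multi-armed bandits (MA-MAB) where each agent is promised a fraction of her best mean reward. For this model, Manupriya, Himanshu, Jagarlapudi and Ghalme obtained social welfare regret $\tilde O(\sqrt T)$ and fairness regret $\tilde O(T^{3/4})$ per agent. They asked whether both can be of order $\sqrt T$.

We show that the answer depends on the size of the population. Fix the number $m$ of arms and the promised fraction, and let $n\ge (m\ln T)^4$. The minimax value of the larger per-agent regret is then
$$\Theta\!\left(\frac{T^{2/3}}{\ln n}+T^{1/3}\right),$$
with no hidden logarithmic factors. The lower bound holds for every $n\ge2$, already with two Bernoulli arms. Hence both regrets can be $O(\sqrt T)$ per agent if and only if $\ln n=\Omega(T^{1/6})$, and no population brings both below order $T^{1/3}$.

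We also find the trade-off between the two regrets. Over a wide range of welfare budgets $S$, the optimal fairness regret is $\Theta\big(TS^{-1/2}\min\{S,\ln n\}^{-3/2}\big)$. The matching algorithm uses a Chebyshev polynomial to test a policy against the whole population, at a precision finer than it has for any single agent.

## 1 Introduction

A stochastic multi-armed bandit asks a learner to choose one of $m$ arms in each of $T$ rounds while learning what the arms pay. In the multi-agent version of Hossain et al. [5], every pull pays each of $n$ agents an independent random reward. Agents may disagree about the arms, so the arm with the largest total reward can leave some of them with almost nothing.

Manupriya et al. [10] protect the agents by an explicit promise: agent $i$ should receive, in expectation, a fraction $C_i$ of what her favourite arm would give her. The learner is charged for the welfare it loses against the best policy that keeps all promises. It is separately charged for the agents' total shortfall.

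Consider a city that chooses one bus timetable each day and then hears from its riders. Suppose one timetable is clearly best on average. To know whether it keeps the promise to a given rider, the city must learn how much she would like the other timetables. Each day spent on that is costly to the city as a whole.

Applications like this have many agents and few arms. The MovieLens experiment in [10], for example, has 6039 agents and 18 arms. Every new agent adds an unknown constraint, and her rewards say nothing about anyone else's means. One might therefore expect a larger population to make learning harder. We show that it makes learning easier per agent, and we determine by how much.

### 1.1 Related Work

Much of the MA-MAB literature maximizes Nash social welfare [5, 6, 17], where fairness is implicit in the objective. For online fair division under explicit constraints, Procaccia et al. [11] prove a $\tilde\Theta(T^{2/3})$ rate. Schiffer and Zhang [12] obtain $\tilde O(\sqrt T)$ for proportionality with normalized values. Simchi-Levi and Wang [13] study a related conflict between regret and estimation accuracy.

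The closest work is [10], whose model and regret notions we use. Besides RewardFairUCB, which has the guarantees quoted in the abstract, it gives an Explore-First algorithm with both regrets $\tilde O(T^{2/3})$ for two arms. It states an $\Omega(\sqrt T)$ lower bound for each regret separately and leaves simultaneous lower bounds open.

The closest bandit lower bound is the $\Omega(m^{1/3}T^{2/3})$ bound of Sinha et al. [14] for bandits with cost subsidy (see [8] for recent instance-dependent results). That model has one reward per pull and known costs. We borrow the outline of their hard instance, in which an attractive arm sits at a threshold set by unattractive arms.

The dependence on $n$ draws on ideas from statistics.

- Estimating a nonsmooth functional through polynomials, with lower bounds from moment matching, goes back to Lepski et al. [9] and Cai and Low [3].
- From $N$ tosses of each of $n$ coins, the distribution of the biases can be learned to Wasserstein error of order $N^{-1/2}\min\{N,\ln n\}^{-1/2}$, for $N$ up to a small power of $n$. This is optimal [15, 16]. We need only a one-sided test, and ours is more precise by a factor $\min\{N,\ln n\}$. Ferreira Pinto Jr. and Harms [4] likewise use Chebyshev polynomials to test support size more cheaply than by learning.
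- The priors in our lower bound are due to Juditsky and Nemirovski [7]. Blanchard et al. [2] use them for testing whether a Gaussian mean in $\mathbb R^n$ lies in an orthant. The factor $\ln^{-3/2}n$ already appears in their lower bound, for Euclidean distance, but not in their upper bound. Our test attains this factor for the average violation, under unknown sub-Gaussian noise.

### 1.2 Main Results and Organization of the Paper

Our bounds are expressed through the function
$$\varepsilon_n(N):=\frac{1}{\sqrt N\,\min\{N,\ln n\}^{3/2}}=\max\Big\{\frac1{N^2},\ \frac1{\sqrt N\,\ln^{3/2}n}\Big\}.$$
It is the order of the smallest average shortfall that $N$ pulls of each arm can detect.

Section 2 sets up the model. Section 3 explains the main idea with two arms and shows that RewardFairUCB gains nothing from a large population. Section 4 presents our algorithm, PooledFairUCB. Section 5 gives a simultaneous lower bound for all algorithms, and Section 6 derives the optimal rates. Table 1 summarizes the results.

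| | Social welfare regret | Fairness regret | Remark |
|---|---|---|---|
| RewardFairUCB [10] | $\tilde O(\sqrt T)$ | $\tilde O(T^{3/4})$ | Fairness regret is $\Omega(T^{3/4}\sqrt{\ln (nT)})$ on an example (Section 3). |
| Optimal at budget $\sqrt T$ (Theorem 5) | $\le\sqrt T$ | $\Theta(T^{3/4}/\ln^{3/2}n)$ | For $\ln n\ll T^{1/4}$. |
| Optimal at budget $S$ (Theorem 5) | $\le S$ | $\Theta(T\varepsilon_n(S))$ | For $1+\sqrt{T/n}\ll S\ll T/\ln^2n+T^{1/3}$. |
| Optimal when balanced (Theorem 4) | $O(T^{2/3}/\ln n+T^{1/3})$ | $O(T^{2/3}/\ln n+T^{1/3})$ | No algorithm improves both. |

*Table 1: Regrets per agent, for fixed $m$, fixed $C_i=c\in(0,1/m]$, and $n\ge(m\ln T)^4$. Here $\ll$ means smaller by a sufficiently large constant factor.*

## 2 Setting and Preliminaries

There are $n\ge2$ agents, $m\ge2$ arms and a known horizon $T\ge\max\{m,4\}$. The $s$-th pull of arm $j$ gives agent $i$ the reward $X_{i,j,s}$, and the learner sees all $n$ rewards. These variables are independent, and their distribution does not depend on $s$. The unknown mean of $X_{i,j,s}$ is $A_{i,j}\in[0,1]$. We write $A_i$ for the $i$-th row of $A$, $A_i^\star=\max_jA_{i,j}$, and $(y)_+=\max\{y,0\}$.

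A variable $X$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Such a variable has variance at most $\sigma^2$. A sum of sub-Gaussian variables, independent or not, is sub-Gaussian with the sum of their parameters. We take all rewards to be 1-sub-Gaussian. For $\sigma>1$, dividing the rewards by $\sigma$ shows that our upper bounds hold with an extra factor $\sigma$.

In round $t$, an algorithm maps the history to a policy $\pi^t$ in the simplex $\Delta_m$ and pulls an arm $j_t\sim\pi^t$. The fractions $C_i\in[0,1]$ are known.

**Definition 1 (Fair policy [10]).** A policy $\pi$ is *fair* if $\langle A_i,\pi\rangle\ge C_iA_i^\star$ for every $i$. An instance is *feasible* if it has a fair policy.

If $\max_iC_i\le1/m$, the uniform policy is fair, so every instance is feasible. We denote the per-agent welfare of an arm and the average shortfall of a policy by
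$$w_j=\frac1n\sum_{i=1}^nA_{i,j},\qquad \phi(\pi)=\frac1n\sum_{i=1}^n\big(C_iA_i^\star-\langle A_i,\pi\rangle\big)_+ .$$

**Definition 2 (Per-agent regrets).** Let $\pi^*$ maximize $\langle w,\pi\rangle$ over fair policies. The social welfare regret and the fairness regret per agent are
$$r_{\rm SW}=\mathbb E\sum_{t=1}^T\langle w,\pi^*-\pi^t\rangle,\qquad r_{\rm FR}=\mathbb E\sum_{t=1}^T\phi(\pi^t).$$

These are the expected regrets of [10] divided by $n$. As there, $r_{\rm SW}$ may be negative.

Both our upper and lower bounds use the Chebyshev polynomial of degree $D\ge1$ for the interval $[-1,0]$. We call it $g_D$. It is defined by
$$g_D\Big(\frac{\cosh\zeta-1}2\Big)=\cosh(D\zeta),\qquad\zeta\in\mathbb C .$$
The following standard facts are proved in Appendix A.

**Lemma 1.**

1. On $[-1,0]$ we have $|g_D|\le1$. There are points $0=y_0>y_1>\dots>y_D=-1$ with $g_D(y_k)=(-1)^k$.
2. If $z\in\mathbb C$ is within distance $\rho$ of $[-1,0]$, then $|g_D(z)|\le\cosh(2D\sqrt\rho)$.
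3. On $[0,\infty)$, $g_D$ is increasing and convex. For $x\in[0,1]$, $g_D(x)\ge\frac12e^{D\sqrt x}$.

## 3 Warmup: Two Arms Case

Let $m=2$ and $C_i=c\in(0,1/2]$. Suppose that $w_1-w_2$ is a positive constant, so that $N$ pulls of arm 2 lose welfare of order $N$ relative to arm 1. Always pulling arm 1 is fair exactly when all the numbers $x_i=cA_{i,2}-A_{i,1}$ are nonpositive.

RewardFairUCB examines these numbers one at a time. It first pulls each arm $\lceil\sqrt T\rceil$ times. It then maintains upper and lower confidence bounds $\overline A,\underline A$, of radius $\sqrt{2\ln(8mnT)/N_j}$ for an arm pulled $N_j$ times. In each round it maximizes $\sum_i\langle\overline A_i,\pi\rangle$ subject to $\langle\overline A_i,\pi\rangle\ge c\max_j\underline A_{i,j}$ for all $i$. A violation smaller than the radius can go unnoticed, however many agents suffer it.

**Proposition 1.** *Let $\gamma=\sqrt{2\ln(16nT)/\lceil\sqrt T\rceil}$ and suppose $\gamma\le1/8$. On some feasible two-arm instance, RewardFairUCB has $r_{\rm FR}=\Omega\big(c\,T^{3/4}\sqrt{\ln(nT)}\big)$.*

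The proof is in Appendix A. We now explain informally how to do better.

The learner does not need to know which agents are short. It only needs to distinguish the case where all $x_i\le0$ from the case where the average of $(x_i)_+$ is large. With $N$ samples per agent, every polynomial of degree at most $N$ in $x_i$ has an unbiased estimator. In a huge population, the average of $g_N(x_i)$ is therefore known almost exactly.

The polynomial $g_N$ stays in $[-1,1]$ on $[-1,0]$ and leaves the origin with slope $2N^2$. An average violation of order $N^{-2}$ is thus visible, and balancing $N$ against $T/N^2$ suggests regret $T^{1/3}$. In a smaller population, the variance of the estimator limits the degree. The next section shows that a degree of order $\min\{N,\,N^{1/4}\ln^{3/4}n\}$ is affordable.

## 4 The Proposed Algorithm and Analysis

In this section the fractions $C_i$ are arbitrary, the instance is feasible, and
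$$n\ge(m\ln T)^4. \tag{1}$$
Constants hidden in $O(\cdot)$ are absolute. The algorithm has one integer parameter $N\ge1$. Set
$$B=n^{1/4},\qquad\ell=\ln B,\qquad\tau=\sqrt{2\ell/N},\qquad D=\Big\lfloor\min\Big\{N,\ \tfrac1{12}N^{1/4}\ell^{3/4}\Big\}\Big\rfloor .$$
By (1), $B\ge m\ln T\ge\max\{m,e\}$, so $\ell\ge1$.

**The score.** Suppose $D\ge1$ and write $g_D(x)=\sum_{r=0}^Da_rx^r$. For $\xi\in\mathbb R^N$, let $\bar\xi$ be the mean of its entries, and define
$$\mathsf e_r(\xi)=\binom Nr^{-1}\sum_{J\subseteq[N],\,|J|=r}\ \prod_{s\in J}\xi_s,\qquad U(\xi)=\sum_{r=0}^Da_r\,\mathsf e_r(\xi),$$
$$Y(\xi)=\operatorname{clip}\big(U(\xi)\big)+\frac{2B}{\tau}(\bar\xi-\tau)_+ ,$$
where $\operatorname{clip}$ is the projection onto $[-B,B]$. The first term of the score $Y$ detects small violations, and the second detects large ones.

For a policy $\pi$, an agent $i$ and an arm $j$, let $Y_{i,j}(\pi)$ be the score of the $N$ numbers
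$$\xi_s=\frac12\Big(C_iX_{i,j,s}-\sum_{k=1}^m\pi_kX_{i,k,s}-\frac1T\Big),\qquad s=1,\dots,N. \tag{2}$$
They are i.i.d. and 1-sub-Gaussian, with mean
$$x_{i,j}(\pi)=\tfrac12\big(C_iA_{i,j}-\langle A_i,\pi\rangle-1/T\big)\in[-1,1].$$

Let $\mathcal G$ be the set of policies whose entries are multiples of $1/(mT)$. Let $\widehat w_{j,s}$ be the average reward over all agents and the first $s$ pulls of arm $j$. Let $N_j^t$ be the number of pulls of arm $j$ before round $t$.

> **Algorithm 1: PooledFairUCB**
>
> **Require:** $T,n,m,C,N$.
>
> 1. Play the uniform policy until every arm has been pulled at least $N$ times, or the horizon ends.
> 2. Compute
> $$\widehat\Pi=\Big\{\pi\in\mathcal G:\ \frac1n\sum_{i=1}^nY_{i,j}(\pi)\le7\ \text{ for all }j\in[m]\Big\}.$$
> If $D=0$ or this set is empty, put $\widehat\Pi=\mathcal G$.
> 3. In each remaining round $t$, play
> $$\pi^t\in\arg\max_{\pi\in\widehat\Pi}\sum_{j=1}^m\pi_j\big(\widehat w_{j,N_j^t}+\beta_{N_j^t}\big),\qquad\text{where }\ \beta_s=\frac{T^{1/4}}{s^{3/4}\sqrt n}.$$

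As in MOSS [1], the bonus is tuned to the horizon so that no logarithm is lost. The analysis rests on the following lemma.

**Lemma 2.** *Let $D\ge1$, and let $\xi_1,\dots,\xi_N$ be i.i.d. and 1-sub-Gaussian with mean $x\in[-1,1]$. Then $Y=Y(\xi)$ has the following properties.*

1. *If $x\le0$, then $\mathbb EY\le5/2$.*
2. *If $x\le2\tau$, then $\mathbb EY\ge g_D(x)-1/2$. If $x>2\tau$, then $\mathbb EY\ge Bx/(2\tau)$.*
3. *$Y$ is $3B$-sub-Gaussian.*

*Proof.* Since $\mathbb E\,\mathsf e_r(\xi)=x^r$, we have $\mathbb EU=g_D(x)$. We first show that
$$\mathbb EU^2\le2B\qquad\text{whenever }x\le2\tau. \tag{3}$$

Let $\eta_s=\xi_s-x$. Expanding the products gives $\mathsf e_k(\xi)=\sum_r\binom krx^{k-r}\mathsf e_r(\eta)$. Hence $U=\sum_{r=0}^Dq_r\mathsf e_r(\eta)$, where $q_r=g_D^{(r)}(x)/r!$. Products of the $\eta_s$ over distinct index sets are orthogonal, and each has second moment at most 1. Therefore
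$$\mathbb EU^2\le\sum_{r=0}^Dq_r^2\binom Nr^{-1}.$$

For $r\ge1$, apply Cauchy's estimate on the circle of radius $\rho=e\sqrt{r/N}$ around $x$. This circle lies within distance $2\tau+\rho$ of $[-1,0]$. By Lemma 1(2) and $\binom Nr\ge(N/r)^r$,
$$q_r^2\binom Nr^{-1}\le\exp\big(-2r+4D\sqrt{2\tau}+4D\sqrt\rho\big).$$
The choice of $D$ and the inequality $\ell^{3/4}r^{1/4}\le(3\ell+r)/4$ give
$$4D\sqrt{2\tau}\le\frac{2^{3/4}}3\ell\le0.57\ell,\qquad 4D\sqrt\rho\le\frac{\sqrt e}3\ell^{3/4}r^{1/4}\le0.42\ell+r .$$
So the $r$-th term is at most $Be^{-r}$. The same holds for $r=0$, because $q_0^2\le e^{4D\sqrt{2\tau}}\le B$. Summing proves (3).

Since $(|U|-B)_+\le U^2/(4B)$, inequality (3) implies
$$\big|\mathbb E\operatorname{clip}(U)-g_D(x)\big|\le1/2\qquad\text{whenever }x\le2\tau. \tag{4}$$

*Part 1.* If $x\le0$, then $\mathbb E\operatorname{clip}(U)\le3/2$ by (4). Moreover,
$$\frac{2B}\tau\,\mathbb E(\bar\xi-\tau)_+\le\frac{2B}\tau\int_\tau^\infty e^{-Nv^2/2}\,dv\le\frac{2Be^{-\ell}}{N\tau^2}=\frac1\ell\le1 .$$

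*Part 2.* The first claim follows from (4) and $Y\ge\operatorname{clip}(U)$. If $x>2\tau$, Jensen's inequality gives $\mathbb EY\ge-B+2B(x-\tau)/\tau\ge Bx/(2\tau)$.

*Part 3.* The clipped term is $B$-sub-Gaussian by Hoeffding's lemma. The other term is $f(\bar\xi)$ for a function $f$ with Lipschitz constant $L=2B/\tau$. Let $\bar\xi'$ be an independent copy of $\bar\xi$. By Jensen's inequality and symmetry,
$$\mathbb Ee^{\lambda(f(\bar\xi)-\mathbb Ef(\bar\xi))}\le\mathbb E\cosh\big(\lambda(f(\bar\xi)-f(\bar\xi'))\big)\le\mathbb E\cosh\big(\lambda L(\bar\xi-\bar\xi')\big)\le e^{\lambda^2L^2/N}\le e^{2\lambda^2B^2}.$$
So this term is $2B$-sub-Gaussian. ∎

Next we show that Step 2 keeps a nearly optimal policy and discards every policy with a noticeable average shortfall. Fix $\pi^\circ\in\mathcal G$ with $\|\pi^\circ-\pi^*\|_1\le1/T$, obtained by rounding $\pi^*$. We regard $\widehat\Pi$ as a function of the variables $X_{i,j,s}$ with $s\le N$, so it is defined even if Step 1 does not finish.

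**Lemma 3.** *With probability at least $1-1/T$, we have $\pi^\circ\in\widehat\Pi$ and*
$$\phi(\pi)\le\frac1T+O\big(\ln^2(4m)\,\varepsilon_n(N)\big)\qquad\text{for all }\pi\in\widehat\Pi .$$

*Proof.* If $D=0$, then $\widehat\Pi=\mathcal G$ and $\varepsilon_n(N)\ge1/1152$, so the claim follows from $\phi\le1$. Assume $D\ge1$. Then $D^{-2}\le4608\,\varepsilon_n(N)$.

Write $\overline Y_j(\pi)=\frac1n\sum_iY_{i,j}(\pi)$. For fixed $j$ and $\pi$, the scores are independent across agents. By Lemma 2(3),
$$\mathbb P\big(|\overline Y_j(\pi)-\mathbb E\overline Y_j(\pi)|>9/2\big)\le2e^{-9\sqrt n/8}\le2T^{-3m},$$
where we used $\sqrt n\ge(m\ln T)^2\ge e\,m\ln T$. There are at most $m(mT+1)^{m-1}\le T^{3m-2}$ pairs $(j,\pi)$. So with probability at least $1-1/T$, all these deviations are at most $9/2$. We work on this event.

Since $\pi^*$ is fair, $x_{i,j}(\pi^\circ)\le0$ for all $i,j$. Lemma 2(1) gives $\overline Y_j(\pi^\circ)\le7$ for all $j$, so $\pi^\circ$ passes the test.

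Put $u=\ln^2(4m)/D^2$. We claim that, in the setting of Lemma 2,
$$\mathbb EY+\frac32\ \ge\ \frac mu\,(x-u)_+ . \tag{5}$$
The left side is always nonnegative by Lemma 2(2), so we may assume $u<x\le1$. There are two cases.

- Suppose $x\le2\tau$. Lemma 1(3) gives $g_D(u)\ge2m$. Convexity and $g_D(0)=1$ then give $g_D(x)\ge mx/u$, and (5) follows from Lemma 2(2).
- Suppose $x>2\tau$. By Lemma 2(2), it suffices to show $B/(2\tau)\ge m/u$. We have $2\tau D^2\le\ell^2$ and $B\ge m$, and $y/\ln^2(4y)$ is increasing for $y\ge2$. Hence
$$\frac B{2\tau D^2}\ge\frac B{\ln^2(4B)}\ge\frac m{\ln^2(4m)},$$
as required.

Every $\pi\in\widehat\Pi$ satisfies $\mathbb E\overline Y_j(\pi)+3/2\le13$ for all $j$, where the expectation is taken with $\pi$ fixed. By (5),
$$\frac1n\sum_i\max_j\big(x_{i,j}(\pi)\big)_+\le u+\frac1n\sum_{i,j}\big(x_{i,j}(\pi)-u\big)_+\le14u .$$
The shortfall of agent $i$ is at most $1/T+2\max_j(x_{i,j}(\pi))_+$. Thus $\phi(\pi)\le1/T+28u$. ∎

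We can now state the two regret guarantees.

**Theorem 1.** *Under (1), on every feasible instance, PooledFairUCB has*
$$r_{\rm SW}=O\Big(m\big(N+\ln m+\sqrt{T/n}\big)\Big).$$

Step 1 lasts $O(m(N+\ln m))$ rounds in expectation. Step 3 is an optimistic algorithm over a fixed set that contains $\pi^\circ$, and its feedback has noise of order $1/\sqrt n$. The full proof is in Appendix B, together with the proof of the next theorem.

**Theorem 2.** *Under (1), if $\max_iC_i\le1/m$, then PooledFairUCB has*
$$r_{\rm FR}\le2+O\big(\ln^2(4m)\,T\,\varepsilon_n(N)\big).$$
*On an arbitrary feasible instance, the bound holds with an additional term $O(m(N+\ln m))$.*

**Remark 1 (Small populations).** If (1) fails, individual confidence bounds as in [10] suffice up to logarithmic factors. In Step 2, keep $\pi$ if, for all $i$ and $j$, the mean of the numbers (2) is at most $\gamma=\sqrt{2\ln(2mnT)/N}$. With probability at least $1-1/T$, all $mn$ empirical mean rewards are accurate to within $\gamma$. Then $\pi^\circ$ is kept, and every kept policy has $\phi\le1/T+4\gamma$. The proofs in Appendix B now give Theorem 1 unchanged, and Theorem 2 with an extra factor polylogarithmic in $mT$.

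## 5 Regret Lower Bounds

From now on, $C_i=c\in(0,1/2]$ for all agents. The results of this section hold for every $n\ge2$. Let $\kappa=10^{-9}$; we have not tried to optimize this constant.

**Theorem 3.** *Let $S\ge m$ satisfy at least one of the conditions*

- *(a) $S\le\kappa c\,T\,\varepsilon_n(S/m)$,*
- *(b) $S\min\{S/m,\ln n\}^2\le\kappa c\,T$.*

*Then for every algorithm there is a feasible instance on which*
$$r_{\rm SW}>S\qquad\text{or}\qquad r_{\rm FR}\ge\kappa c\,T\,\varepsilon_n(S/m).$$
*Under (a), the instance can be taken to have Bernoulli rewards.*

*Proof outline.* The full proof is in Appendix C. Half of the agents strongly prefer arm 1, which makes it the best arm for welfare. For the other half, arm 1 lies close to the promised level, and the means of the remaining arms are drawn at random.

Under a first prior, arm 1 is fair. No policy then has more welfare than $\pi^*$, so the learner cannot recover the cost of exploration by being unfair. A budget $S$ therefore leaves some arm with only $N=O(S/m)$ pulls.

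A second prior changes the means of that arm, so that arm 1 leaves a constant fraction of the agents short by order $c\,\varepsilon_n(N)$. The priors agree in their first $\min\{N,\lceil\ln n\rceil\}$ moments. This is enough to hide the change from $N$ pulls, even though each pull reveals $n$ rewards. ∎

The welfare budget itself cannot be arbitrarily small. The usual two-point argument, also given in Appendix C, shows the following.

**Proposition 2.** *Every algorithm has $r_{\rm SW}\ge\frac1{16}\max\{1,\sqrt{T/n}\}$ on some feasible Bernoulli instance.*

## 6 The Optimal Rates

With infima over algorithms and suprema over feasible instances, define
$$R^\star=\inf\ \sup\ \max\{r_{\rm SW},r_{\rm FR}\},\qquad F^\star(S)=\inf\big\{\sup r_{\rm FR}\ :\ \sup r_{\rm SW}\le S\big\}.$$
We will use that $\varepsilon_n$ is decreasing and that $\varepsilon_n(\lambda h)\le\lambda^{-2}\varepsilon_n(h)$ for $0<\lambda\le1$.

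**Theorem 4.** *Let $T\ge m/(\kappa c)^3$ and $n\ge(m\ln T)^4$, and put*
$$V=\frac{m^{1/3}T^{2/3}}{\ln n}+m^{2/3}T^{1/3}.$$
*Then*
$$\frac{\kappa c}2\,V\ \le\ R^\star\ \le\ O\big(\ln^2(4m)\,V\big).$$
*The lower bound holds for all $n\ge2$, even if the rewards are known to be Bernoulli.*

*Proof.* Let $H=T/m$ and $h_0=\max\{H^{1/3},H^{2/3}/\ln n\}$, so that $V/2\le mh_0\le V$. For any $h>0$,
$$H\varepsilon_n(h)/h=\max\{Hh^{-3},\ H(h\ln n)^{-3/2}\}.$$
This equals 1 at $h=h_0$. Hence $T\varepsilon_n(h_0)=mh_0$.

For the lower bound, take $S=\kappa c\,mh_0$. The assumption on $T$ gives $S\ge m$. Also $\kappa cT\varepsilon_n(S/m)\ge\kappa cT\varepsilon_n(h_0)=S$. So Theorem 3(a) applies and gives $R^\star\ge S$.

For the upper bound, take $N=\lceil h_0\rceil$. Since $m\ln n\le n$, we have $h_0^2\ge H/\ln n\ge T/n$. Theorems 1 and 2 then bound both regrets by $O(\ln^2(4m)\,mh_0)$. ∎

**Theorem 5.** *Fix $m\ge2$ and $c\in(0,1/m]$. There is a constant $K=K(m,c)$ such that, whenever $n\ge(m\ln T)^4$ and*
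$$K\big(1+\sqrt{T/n}\big)\ \le\ S\ \le\ \frac1K\Big(\frac T{\ln^2n}+T^{1/3}\Big),$$
*we have, with constants depending only on $m$ and $c$,*
$$F^\star(S)=\Theta\left(\frac T{\sqrt S\,\min\{S,\ln n\}^{3/2}}\right).$$

*Proof.* For $K\ge2$, the upper limit on $S$ implies that $S\ln^2n\le2T/K$ or $S^3\le2T/K$. In both cases
$$S\min\{S,\ln n\}^2\le2T/K. \tag{6}$$
For large $K$, Theorem 3(b) therefore applies and gives $F^\star(S)\ge\kappa cT\varepsilon_n(S)$.

Conversely, take $N=\lfloor\lambda S\rfloor$ for a small constant $\lambda=\lambda(m)$. For large $K$ we have $N\ge\lambda S/2\ge1$, and Theorem 1 gives $r_{\rm SW}\le S$. Theorem 2 gives $r_{\rm FR}\le2+O(T\varepsilon_n(S))$. The additive constant is absorbed, because (6) implies $T\varepsilon_n(S)\ge1$. ∎

For fixed $m$ and $c$, these results show how far the guarantees of [10] can be improved.

1. If $n$ is at most polynomial in $T$, welfare regret $\tilde O(\sqrt T)$ per agent forces fairness regret $\tilde\Omega(T^{3/4})$ per agent (Theorem 3). So neither the exponent $3/4$ nor the factor $n$ in the total regret can be reduced, beyond logarithms.
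2. The logarithms can be improved. In the range of Theorem 5, $F^\star(\sqrt T)=\Theta(T^{3/4}/\ln^{3/2}n)$. This is smaller than the regret in Proposition 1 by a factor of order at least $\ln^2n$.
3. Both regrets can be $O(\sqrt T)$ per agent exactly when $\ln n=\Omega(T^{1/6})$. The rate keeps improving until $\ln n$ reaches order $T^{1/3}$, and from then on it is $\Theta(T^{1/3})$.

The last statement is consistent with the $\Omega(\sqrt T)$ bounds in [10], which concern total regret.

**Remark 2 (Independence is needed).** Suppose rewards within a round could be dependent. For even $n$, replace each agent of a two-agent instance by $n/2$ copies with identical realized rewards. This changes neither the learner's information nor the per-agent regrets. The lower bound of Theorem 4 for two agents then gives $\Omega(T^{2/3})$ for every even $n$.

## 7 Discussion and Future Work

Two features of the model in [10] make a large population useful. The benchmark keeps every promise exactly, while the fairness regret adds up shortfalls across agents. Together they reduce fairness to a one-sided test about the population. The resolution $\varepsilon_n$ of that test determines the regret.

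The results describe what is statistically possible. A polynomial gain in $T$ needs a superpolynomial population, our constants are large, and the algorithm enumerates a grid of size exponential in $m$. An algorithm with the same regret and polynomial running time would be of interest.

Some gaps remain. For growing $m$, the bounds in Theorem 4 differ by a factor of order $\ln^2(4m)$, and we have not determined the dependence on $c$ as $c\to0$. For $n<(m\ln T)^4$, the bounds match only up to logarithmic factors. Finally, we leave $F^\star(S)$ open above the range of Theorem 5. For Bernoulli rewards alone, it is open once $S$ exceeds order $R^\star$.

## Appendix A: Missing Proofs from Sections 2 and 3

**Proof of Lemma 1.** Part 1 follows by taking $\zeta$ purely imaginary, which gives $g_D((\cos\theta-1)/2)=\cos(D\theta)$.

For Part 2, write $1+2z=\cosh\zeta$ with $a=\operatorname{Re}\zeta\ge0$. The identity $|\cosh\zeta-1|+|\cosh\zeta+1|=2\cosh a$ gives
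$$1+a^2/2\le\cosh a=|z|+|z+1|\le1+2\rho .$$
So $a\le2\sqrt\rho$, and $|g_D(z)|=|\cosh(D\zeta)|\le\cosh(Da)\le\cosh(2D\sqrt\rho)$.

For Part 3, note that by Part 1 all $D$ roots of $g_D$ are negative and $g_D(0)=1$. All its coefficients are therefore positive, which gives monotonicity and convexity on $[0,\infty)$. Finally, $g_D(x)=\cosh(2D\operatorname{arsinh}\sqrt x)$ for $x\ge0$, and $2\operatorname{arsinh}v\ge v$ on $[0,1]$. ∎

**Proof of Proposition 1.** Let the rewards be deterministic. Give $\lfloor n/2\rfloor$ agents the row $(c(1/2-\gamma),\,1/2)$, and give the others the row $(1,\,1/4)$. The uniform policy is fair, and $w_1-w_2\ge1/8$.

Consider a round after the initial exploration in which arm 2 has not been pulled again. Its confidence radius is $\gamma$. An agent of the first kind has $\max_j\underline A_{i,j}=1/2-\gamma$, so arm 1 meets her relaxed constraint. It clearly meets the constraints of the other agents too.

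The optimistic per-agent welfare of arm 1 exceeds $w_1$, while that of arm 2 is $w_2+\gamma\le w_1$. So the algorithm pulls arm 1 with probability one. By induction it does so in every remaining round.

In each such round, at least $n/3$ agents are short by $c\gamma$. Hence $r_{\rm FR}\ge c\gamma\,(T-2\lceil\sqrt T\rceil)/3$. The assumption $\gamma\le1/8$ ensures $2\lceil\sqrt T\rceil\le T/2$, and the claim follows. ∎

## Appendix B: Regret Guarantees of PooledFairUCB

Let $t_0$ be the length of Step 1. A union bound over the arms and Markov's inequality give, for every integer $t\ge0$,
$$\mathbb P(t_0>t)\le m\,e^N\,\mathbb Ee^{-\operatorname{Bin}(t,1/m)}\le\exp\Big(N+\ln m-\frac t{2m}\Big).$$
Summing the minimum of this bound and 1 over $t$ yields
$$\mathbb Et_0\le1+2m(N+\ln m+1). \tag{7}$$

The next lemma bounds the amount by which the bonuses can fail to cover the estimation error.

**Lemma 4.** *Let $Z=\max_{j\le m}\max_{s\le T}\big(|\widehat w_{j,s}-w_j|-\beta_s\big)_+$. Then $\mathbb EZ=O(m/\sqrt{nT})$.*

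*Proof.* Fix $j$ and put $W_s=s\sqrt n\,(\widehat w_{j,s}-w_j)$. By independence across agents, $W_s$ is a sum of $s$ independent centred 1-sub-Gaussian variables. Thus $\mathbb EW_s^4\le16s^2$, and Doob's $L^4$ inequality gives $\mathbb E\max_{s\le2^{k+1}}W_s^4=O(4^k)$.

For $y\ge0$ and $\beta>0$ we have $(y-\beta)_+\le y^4/\beta^3$. Therefore
$$\sqrt n\,\big(|\widehat w_{j,s}-w_j|-\beta_s\big)_+\le W_s^4\,s^{-7/4}\,T^{-3/4}.$$
The expected maximum of the right side over $2^k\le s<2^{k+1}$ is $O(2^{k/4}T^{-3/4})$. Summing over all $k$ with $2^k\le T$ gives $O(T^{-1/2})$. Summing over $j$ proves the lemma. ∎

**Proof of Theorem 1.** By the definition of $Z$, for all $j$ and $s\le T$,
$$w_j-Z\le\widehat w_{j,s}+\beta_s\le w_j+2\beta_s+Z .$$
On the event of Lemma 3, the policy $\pi^\circ$ is available in Step 3. So for every $t>t_0$,
$$\langle w,\pi^*-\pi^t\rangle\le\frac1T+2Z+2\sum_j\pi_j^t\,\beta_{N_j^t}.$$
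The right side is nonnegative whether or not that event holds. The event fails with probability at most $1/T$, and every round costs at most 1.

The event $\{t>t_0\}$ is determined before round $t$, and $j_t\sim\pi^t$ given the history. Taking expectations therefore gives
$$r_{\rm SW}\le\mathbb Et_0+2+2T\,\mathbb EZ+2\,\mathbb E\sum_{t>t_0}\beta_{N^t_{j_t}} .$$
Each pair consisting of an arm and a pull count occurs at most once in the last sum. That sum is thus at most $m\sum_{s=1}^T\beta_s\le4m\sqrt{T/n}$. Inequality (7) and Lemma 4 complete the proof. ∎

**Proof of Theorem 2.** Step 1 contributes nothing if $\max_iC_i\le1/m$, because the uniform policy is then fair. In general it contributes at most $\mathbb Et_0$, which is bounded in (7). On the event of Lemma 3, Step 3 contributes at most $1+O(\ln^2(4m)\,T\varepsilon_n(N))$. The failure of that event adds at most 1 in expectation. ∎

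## Appendix C: Lower Bounds

We start with the priors of Juditsky and Nemirovski [7], in the form used in [2, Section 6.2.3]. We include a proof to obtain the constant that we need.

**Lemma 5.** *Let $d\ge1$ be an integer and $z_0=1/(4d^2)$. There are distributions $P$ on $[-1,0]$ and $Q$ on $[-1,0]\cup\{z_0\}$ that have the same first $d$ moments and satisfy $Q(\{z_0\})\ge3/4$.*

*Proof.* Take the points $y_0,\dots,y_d$ of Lemma 1(1) for degree $d$. By Lagrange interpolation, every polynomial $f$ of degree at most $d$ satisfies
$$f(z_0)=\sum_{k=0}^d\lambda_kf(y_k),\qquad\lambda_k=\prod_{l\ne k}\frac{z_0-y_l}{y_k-y_l}.$$
The sign of $\lambda_k$ is $(-1)^k$. Taking $f=1$ gives $\sum_k\lambda_k=1$. Taking $f=g_d$ gives $\sum_k|\lambda_k|=g_d(z_0)\le\cosh1$. Hence
$$\Lambda:=\sum_{k\text{ even}}\lambda_k\le\frac{1+\cosh1}2<\frac43 .$$
The required distributions are
$$P=\frac1\Lambda\sum_{k\text{ even}}\lambda_k\delta_{y_k},\qquad Q=\frac1\Lambda\Big(\delta_{z_0}+\sum_{k\text{ odd}}|\lambda_k|\,\delta_{y_k}\Big).\qquad∎$$

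**Lemma 6.** *Let $1\le d\le N$ and $M=\frac15\sqrt{d/N}$. Draw $z$ from $P$ or from $Q$, and then draw $N$ independent signs with mean $Mz$. The two resulting distributions on $\{-1,1\}^N$ are at total variation distance at most $0.4e^{-d}$. If $d=N$, they are equal.*

*Proof.* Given $z$, the density of the signs $\xi$ with respect to the uniform distribution is
$$\prod_{s=1}^N(1+Mz\xi_s)=\sum_{J\subseteq[N]}(Mz)^{|J|}\prod_{s\in J}\xi_s .$$
Average this over $P$ and over $Q$, and subtract. All terms with $|J|\le d$ cancel, which settles the case $d=N$. Every other coefficient has absolute value at most $2M^{|J|}$.

The products $\prod_{s\in J}\xi_s$ are orthonormal. By the Cauchy–Schwarz inequality, the squared total variation distance is at most
$$\sum_{r>d}\binom NrM^{2r}\le\sum_{r>d}\Big(\frac{ed}{25r}\Big)^r\le\sum_{r>d}e^{-2r}\le0.16\,e^{-2d}.\qquad∎$$

**Proof of Theorem 3.** Set
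$$h=\frac Sm,\qquad N=\Big\lceil\frac{80S}{m-1}\Big\rceil,\qquad d=\min\{N,\lceil\ln n\rceil\},\qquad M=\frac15\sqrt{\frac dN}.$$
Since $h\ge1$ and $n\ge2$, we have $N\le161h$ and $d\le161\min\{h,\ln n\}$. Hence
$$\frac M{d^2}=\frac1{5\sqrt N\,d^{3/2}}\ge\frac{\varepsilon_n(h)}{5\cdot161^2}. \tag{8}$$
Let $b=1/2$ if (a) holds, and $b=M$ otherwise. In both cases $M\le b\le1/2$ and
$$2560\,b\,S\le cMT/d^2. \tag{9}$$
Under (a), this follows from (8) and $6400\cdot161^2\kappa\le1$. Under (b), it follows from the bound on $d$ and $2560\cdot161^2\kappa\le1$.

*Step 1: The instances.* Let $n_1=\lfloor n/2\rfloor\ge n/3$. The rewards are as follows.

- An agent $i>n_1$ has Bernoulli rewards, with mean 1 on arm 1 and mean $1/4$ on all other arms.
- An agent $i\le n_1$ has Bernoulli rewards with mean $cb$ on arm 1. On an arm $j\ge2$ her reward is $b+\xi/2$, where $\xi$ is a random sign with mean $Mz_{i,j}$. Thus $A_{i,j}=b+Mz_{i,j}/2$.

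The parameters $z_{i,j}$ lie in $[-1,1/4]$. So $b/2\le A_{i,j}\le2b\le1$ for $i\le n_1$ and $j\ge2$. Each reward lies in an interval of length 1, so it is $\frac12$-sub-Gaussian. If $b=1/2$, all rewards are Bernoulli.

Let $\mathbb P_0$ be the joint law of the instance and the run when all $z_{i,j}$ are drawn independently from $P$. Assume that $r_{\rm SW}\le S$ on every instance that can be drawn in this way. Step 2 shows that these instances are feasible, so otherwise we are done.

*Step 2: The algorithm explores little.* Under $\mathbb P_0$, every agent $i\le n_1$ has $A_i^\star\le b$, so always pulling arm 1 is fair. For $j\ge2$,
$$w_1-w_j\ge\frac1n\Big(\frac34(n-n_1)-\frac12n_1\Big)\ge\frac18 .$$
Thus $\pi^*$ always pulls arm 1, and $\mathbb E_0\sum_t(1-\pi_1^t)\le8S$.

Let $T_j$ be the total number of pulls of arm $j$. Then some arm $j^\circ\ge2$ has $\mathbb E_0T_{j^\circ}\le8S/(m-1)$. Two applications of Markov's inequality show that the event
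$$\mathcal E=\Big\{T_{j^\circ}\le N\ \text{ and }\ \sum_{t=1}^T(1-\pi_1^t)\le80S\Big\}$$
has $\mathbb P_0(\mathcal E)\ge0.8$.

*Step 3: A second prior.* Define $\mathbb P_1$ in the same way, except that the parameters $z_{i,j^\circ}$ are drawn from $Q$.

These instances are also feasible, because the policy that splits equally between arms 1 and $j^\circ$ is fair. Indeed, an agent $i>n_1$ receives at least $1/2\ge c$. An agent $i\le n_1$ has $A_i^\star\le\max\{b,A_{i,j^\circ}\}$ and receives $(cb+A_{i,j^\circ})/2$. This is at least $cA_{i,j^\circ}$ because $c\le1/2$. It is at least $cb$ because $A_{i,j^\circ}\ge b/2\ge cb$.

Whether $\mathcal E$ occurs can be decided by running the algorithm until it finishes or requests pull number $N+1$ of arm $j^\circ$. So $\mathcal E$ depends on the rewards of arm $j^\circ$ only through its first $N$ pulls.

The rewards of these pulls for agents $i\le n_1$ form $n_1$ independent blocks, each distributed as in Lemma 6. All other inputs that determine $\mathcal E$, including the randomness used to sample arms, are independent of these blocks. They also have the same law under $\mathbb P_0$ and $\mathbb P_1$.

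If $d=N$, it follows that $\mathbb P_1(\mathcal E)=\mathbb P_0(\mathcal E)$. Otherwise $d\ge\ln n$, and the two probabilities differ by at most $0.4\,n_1e^{-d}\le0.2$. In either case, $\mathbb P_1(\mathcal E)\ge0.6$.

*Step 4: The shortfall.* Call an agent $i\le n_1$ *exposed* if $z_{i,j^\circ}=z_0$. Under $\mathbb P_1$, the expected number of agents $i\le n_1$ who are not exposed is at most $n_1/4$. By Markov's inequality, with probability at least $2/3$ there are at least $n_1/4\ge n/12$ exposed agents. This happens together with $\mathcal E$ with probability at least $0.6-1/3>1/4$.

An exposed agent has $A_i^\star=b+M/(8d^2)$ and $\langle A_i,\pi^t\rangle\le cb+2b(1-\pi_1^t)$. On $\mathcal E$, her total shortfall is therefore at least
$$\frac{cMT}{8d^2}-160\,bS\ \ge\ \frac{cMT}{16d^2},$$
by (9). Using (8), we conclude that
$$\mathbb E_1\sum_{t=1}^T\phi(\pi^t)\ \ge\ \frac14\cdot\frac1{12}\cdot\frac{cMT}{16d^2}\ \ge\ \frac{cT\varepsilon_n(h)}{3840\cdot161^2}\ \ge\ \kappa c\,T\,\varepsilon_n(h).$$
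The left side is an average of $r_{\rm FR}$ over feasible instances, so one of them satisfies the bound. ∎

**Proof of Proposition 2.** Let $0<\Delta\le1/4$, and let all agents have the same means and independent Bernoulli rewards. In instance $k\in\{1,2\}$, arm $k$ has mean $1/2+\Delta$ and every other arm has mean $1/2$. Always pulling arm $k$ is then fair and optimal.

With $\Delta=1/4$, the first round alone costs at least $1/8$ on one of the two instances, and no round has negative regret.

Now take $\Delta=1/(4\sqrt{nT})$. Each round contributes at most $6n\Delta^2$ to the Kullback–Leibler divergence between the two laws of the history, so the total is at most $3/8$. By Pinsker's inequality, their total variation distance is less than $1/2$. In each round, the probabilities of missing the best arm in the two instances therefore sum to at least $1/2$. One of the instances has $r_{\rm SW}\ge\Delta T/4=\frac1{16}\sqrt{T/n}$. ∎
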